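# Lower Bounds for Online Directed Multicut and Deterministic Online Multicast

Claude

*Autonomous unpublished manuscript*

Alon, Awerbuch, Azar, Buchbinder and Naor solve online connectivity and cut problems by maintaining a fractional solution and rounding it online. Their fractional algorithm is deterministic, is $O(\log n)$-competitive, and works in directed graphs. Their integral algorithms need an undirected graph for cuts, and randomness for connectivity. We prove that both restrictions are necessary for a polylogarithmic ratio. Our bounds are unconditional, allow unlimited computation, and compare against the integral optimum.

The main result concerns online multicut in directed graphs. There are $n$-vertex acyclic graphs with unit costs on which every randomized algorithm has competitive ratio $n^{\Omega(1/\log\log n)}$, even against an oblivious adversary. The proof builds a commitment scheme out of monotone formulas and embeds these formulas in a graph.

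The second result concerns online multicast in trees, for which the same authors asked for a deterministic algorithm. Every deterministic algorithm has competitive ratio $(\log n)^{\Omega(\log\log n/\log\log\log n)}$ on instances of size $n$. This holds even if the trees have depth two and all potential clients are known in advance. The proof uses two-server private information retrieval.

Additional Key Words and Phrases: competitive analysis, directed multicut, multicast, derandomization, list recovery, private information retrieval

## 1. INTRODUCTION

In an online network optimization problem, a graph with edge costs is fixed in advance and demands are revealed one at a time. Each demand asks that two sets of vertices be connected, or that they be separated. The algorithm meets it by choosing edges, and it can never withdraw a choice.

The framework of [Alon et al. 2006] treats such problems in two steps. The first step maintains a fractional solution within a logarithmic factor of the optimum. It is deterministic, and it handles connectivity and cuts in both directed and undirected graphs. The second step produces an integral solution and is much less general. For cuts it is carried out only in undirected graphs. For non-metric facility location, multicast and group Steiner tree it is randomized, and that paper closes by asking for deterministic algorithms.

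These restrictions could be artifacts of the method. An online algorithm need not use a linear program, and it may solve every prefix of its input exactly. Hence neither an integrality gap nor an NP-hardness result limits its competitive ratio. We show that the restrictions are inherent in the problems.

### 1.1 Previous work

For undirected multicut, [Alon et al. 2006] give a deterministic $O(\log^3 n\log\log n)$-competitive algorithm. They also prove a lower bound of $\Omega(\log n)$ on a path, and this bound applies to a directed path as well. We know of no stronger unconditional lower bound for online directed multicut. Offline, Chuzhoy and Khanna [2009] proved a flow-cut gap of $\tilde\Omega(n^{1/7})$. They also proved hardness of approximation within $2^{\Omega(\log^{1-\varepsilon}n)}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$.

The closest online result concerns connectivity. Hoppenworth, Long, Mahabadi and Tarnawski [2026] proved an unconditional lower bound of $\exp(\Omega(\sqrt{\log n}))$ for online directed Steiner network. They note that their construction cannot give more.

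Turning to derandomization, a deterministic algorithm must know the potential clients in advance, since otherwise a linear lower bound is easy. Under this assumption, non-metric facility location has deterministic polylogarithmic-competitive algorithms [Bienkowski et al. 2021; Borst et al. 2025]. Haeupler, Hershkowitz and Zuzic [2021] reduced the deterministic group Steiner problem to trees, and gave a bicriteria algorithm for a variant of it. These works leave multicast open.

### 1.2 Results

We prove two lower bounds.

—Every randomized algorithm for online directed multicut has competitive ratio $n^{\Omega(1/\log\log n)}$ against an oblivious adversary, even on acyclic graphs with unit costs (Theorem 10). The bound therefore holds for generalized cuts in directed graphs.

—Every deterministic algorithm for online multicast has competitive ratio $(\log n)^{\Omega(\log\log n/\log\log\log n)}$, even if all potential clients are known (Theorem 14). The hard trees have exactly the shape used to model facility location, except that one leaf may serve several clients.

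For the first result, the adversary hides a polynomial and reveals its coefficients one by one. The optimum buys the table of values of this polynomial once. The algorithm is forced to buy a large part of a new table after each coefficient. The idea of a hidden polynomial, with a Johnson-type bound showing that old purchases are useless, is due to [Hoppenworth et al. 2026]. They tie a revealed value to the table by local decoding along lines, which requires size $D^{\Theta(\log D)}$ for $D$ steps.

Our main technical contribution is a way to do this in size $D^{O(\log\log D)}$. We construct monotone formulas that force any cheap solution to answer questions about a long vector consistently, even when it has bought many conflicting answers. The construction combines three known ideas:

- two-level hashing, as in Merkle [1987];
- selecting a polynomial from a short list by one evaluation, as in [Ben-Sasson et al. 2020];
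- recursion of doubly logarithmic depth, as in [Dinur et al. 2015; Arnon et al. 2023].

We then embed arbitrary monotone formulas in a multicut instance. This step adapts the product construction of [Chuzhoy and Khanna 2009]; see also [Bodwin et al. 2023].

For the second result, the adversary encodes the set of trees that the algorithm has opened as a database. The clients it requests are the query-answer pairs of a private information retrieval scheme. These clients can share leaves in every unopened tree, and in no opened tree. We use a form of the scheme of Dvir and Gopi [2016]. Hajiaghayi and Yun [2026] use the same device, a public map that merges or separates two query-answer pairs, for offline hardness of directed Steiner tree.

### 1.3 Organization

Section 2 contains definitions and a counting lemma. Section 3 proves a lower bound for online covering with monotone formulas, and Section 4 transfers it to directed multicut. Section 5 treats multicast and can be read independently. Section 6 lists what remains open.

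## 2. PRELIMINARIES

In *online directed multicut*, a directed graph with edge costs is known in advance. Ordered pairs $(s,t)$ arrive online. When a pair arrives, the algorithm must irrevocably delete edges so that no directed path from $s$ to $t$ remains.

In *online multicast*, a set of clients and a family of rooted trees with edge costs are known in advance. Each leaf is associated with a set of clients, and each client is associated with at most one leaf per tree. When a client is requested, the algorithm must own a path from some root to a leaf associated with that client. The *size* of an instance is the number of clients plus the number of edges.

An algorithm is *$\rho$-competitive* if, on every fixed request sequence, its expected cost is at most $\rho$ times the cost of an optimal integral solution. We write $[d]=\{1,\dots,d\}$.

A *formula* over a set $U$ is built from elements of $U$ using $\wedge$ and $\vee$. An empty disjunction is the constant false. The *size* of a formula is its number of leaves. A set $A\subseteq U$ *satisfies* a formula if the formula is true when exactly the elements of $A$ are true.

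Let $\mathbb F$ be a field of prime order $q$. We identify a vector $f\in\mathbb F^d$ with the polynomial $f(z)=\sum_{i=1}^d f_iz^{i-1}$. For $P\subseteq\mathbb F^2$, we call $f$ *$\delta$-heavy* if $(z,f(z))\in P$ for at least $\delta q$ values of $z$. The following bound is standard.

**Lemma 1.** *If $|P|\le\beta q$ and $3\beta d\le\delta^2q$, then at most $2\beta/\delta$ vectors of $\mathbb F^d$ are $\delta$-heavy.*

*Proof.* Suppose that there are $m=\lfloor 2\beta/\delta\rfloor+1$ heavy vectors. Then $\beta\ge\delta$, so $m\le3\beta/\delta$ and $md\le\delta q$. Two distinct vectors agree at fewer than $d$ values of $z$. Therefore
$$|P|\ \ge\ m\delta q-m^2d/2\ \ge\ m\delta q/2\ >\ \beta q,$$
a contradiction. □

## 3. ONLINE COVERING WITH MONOTONE FORMULAS

In this section the algorithm buys elements of a weighted set, and each request is a formula that the bought set must satisfy. We want a small formula stating that the bought set contains much of the graph of a polynomial with a given coefficient. The difficulty is that the algorithm can buy several values for one quantity and use different values in different parts of a formula. We first develop a tool that prevents this.

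### 3.1 Commitment Schemes

A *scheme* of *length* $d$ with key set $\mathcal K$ consists of:

- a finite set $U$ with positive weights $w$;
- a set $C(y)\subseteq U$ of weight 1 for each $y\in\mathbb F^d$;
- a map $\mathrm{tag}_\kappa:\mathbb F^d\to\mathbb F$ for each $\kappa\in\mathcal K$;
- a formula $\mathrm{Open}(\kappa,\tau,i,v)$ over $U$ for each $\kappa\in\mathcal K$, $i\in[d]$ and $\tau,v\in\mathbb F$.

We require that $C(y)$ satisfy $\mathrm{Open}(\kappa,\mathrm{tag}_\kappa(y),i,y_i)$ for all $y$, $\kappa$ and $i$.

A key $\kappa$ is *binding* for $A\subseteq U$ if, for every $\tau$ and $i$, there is at most one $v$ such that $A$ satisfies $\mathrm{Open}(\kappa,\tau,i,v)$. The scheme has *error* $\eta$ if, for every $A$, the fraction of keys that are not binding for $A$ is at most $\eta\,w(A)$. Thus, for a light set $A$ and a typical key, a single field element determines all $d$ coordinates.

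The *complexity* of a scheme is the largest of $|U|$, the sizes of its formulas, and the least common denominator of its weights.

**Lemma 2.** *There is a scheme of length 2 with key set $\mathbb F$, error $q^{-1/2}$ and complexity at most $q^2$.*

*Proof.* Let $U=\mathbb F^2$ with unit weights. Let $C(y)=\{y\}$ and $\mathrm{tag}_\kappa(y)=y_1+\kappa y_2$. Let $\mathrm{Open}(\kappa,\tau,i,v)$ be the disjunction of all $y$ with $\mathrm{tag}_\kappa(y)=\tau$ and $y_i=v$.

If $\kappa$ is not binding for $A$, then two distinct members of $A$ have the same tag. This happens for at most one key per pair. So the fraction of such keys is at most $\min\{1,|A|^2/q\}\le|A|/\sqrt q$. □

The next lemma squares the length, at the price of doubling the key.

**Lemma 3.** *A scheme of length $d\le q$ with key set $\mathbb F$ and error $\eta$ yields a scheme of length $d^2$ with key set $\mathbb F^2$ and error $2d\eta$. The complexity grows by a factor $q^{O(1)}$.*

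*Proof.* The new ground set consists of $d+q$ disjoint copies of $U$. There is a copy $U_i$ for each $i\in[d]$, with weights divided by $2d$. There is also a copy $U^\lambda$ for each $\lambda\in\mathbb F$, with weights divided by $2q$. We mark each formula with the index of its copy.

Split $y\in\mathbb F^{d^2}$ into blocks $y^1,\dots,y^d$ of length $d$, and let
$$t^\lambda=(\mathrm{tag}_\lambda(y^1),\dots,\mathrm{tag}_\lambda(y^d)).$$
The encoding of $y$ consists of $C(y^i)$ in each $U_i$ and $C(t^\lambda)$ in each $U^\lambda$. It has weight 1. The tag of $y$ under the key $(\lambda,\kappa)$ is $\mathrm{tag}_\kappa(t^\lambda)$. The formula that opens coordinate $j$ of block $i$ to the value $v$ is
$$\bigvee_{\sigma\in\mathbb F}\Big[\mathrm{Open}^\lambda(\kappa,\tau,i,\sigma)\wedge\mathrm{Open}_i(\lambda,\sigma,j,v)\Big].$$
For the correct $\tau$ and $v$, the encoding satisfies it with $\sigma=\mathrm{tag}_\lambda(y^i)$.

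Fix a set $A$. Suppose that $\lambda$ is binding for every $A\cap U_i$ and that $\kappa$ is binding for $A\cap U^\lambda$. Then $\tau$ and $i$ determine $\sigma$, and $\sigma$ and $j$ determine $v$. So $(\lambda,\kappa)$ is binding.

Let $a_i$ and $a^\lambda$ be the weights of $A\cap U_i$ and $A\cap U^\lambda$ before scaling. The fraction of keys that are not binding is at most
$$\eta\sum_i a_i+\frac\eta q\sum_\lambda a^\lambda\ \le\ 2d\eta\Big(\sum_i\frac{a_i}{2d}+\sum_\lambda\frac{a^\lambda}{2q}\Big).$$
The expression in parentheses is the new weight of $A$. □

### 3.2 Shortening the Keys

Repeating Lemma 3 alone would make the keys too long. We now show how to return to a single field element.

Start with a scheme of length $d$, where $2\le d\le q$, with error $\eta$ and at most $q^2$ keys. Let $U^+$ be the disjoint union of:

- the set $\mathbb F^2$ of *table entries*, each of weight $1/(3q)$;
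- a copy $U^*$ of $U$, with weights divided by 3;
- a copy $U^z$ of $U$ for each $z\in\mathbb F$, with weights divided by $3q$.

For $y\in\mathbb F^d$, let $y^{[z]}\in\mathbb F^d$ be the vector of partial sums $y^{[z]}_i=\sum_{l\le i}y_lz^{l-1}$. The encoding $C^+(y)$ consists of the $q$ table entries $(z,y(z))$, the set $C(y)$ in $U^*$, and the set $C(y^{[z]})$ in each $U^z$. It has weight 1. For a set $A\subseteq U^+$, heaviness always refers to the table entries in $A$.

The following formula checks an evaluation step by step:
$$\mathrm{Eval}(\kappa,\tau,z,\sigma)=\bigwedge_{\kappa'}\bigvee_{\tau'}\bigwedge_{i=1}^d\ \bigvee_{u,v\in\mathbb F}\Big[\mathrm{Open}^*(\kappa,\tau,i,v)\wedge\mathrm{Open}^z(\kappa',\tau',i-1,u)\wedge\mathrm{Open}^z(\kappa',\tau',i,u+vz^{i-1})\Big].$$
For $i=1$ we allow only $u=0$ and omit the middle term. For $i=d$ we allow only pairs with $u+vz^{d-1}=\sigma$. We also define
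$$\mathrm{Table}(\kappa,\tau)=\bigwedge_{z\in\mathbb F}\ \bigvee_{\sigma\in\mathbb F}\Big[(z,\sigma)\wedge\mathrm{Eval}(\kappa,\tau,z,\sigma)\Big].$$

Let $\tau=\mathrm{tag}_\kappa(y)$. Taking $\tau'=\mathrm{tag}_{\kappa'}(y^{[z]})$ shows that $C^+(y)$ satisfies $\mathrm{Eval}(\kappa,\tau,z,y(z))$ for every $z$. Hence it also satisfies $\mathrm{Table}(\kappa,\tau)$. The next lemma is a converse.

**Lemma 4.** *Let $A\subseteq U^+$ have weight $W$, where $6\eta W\le1$. There are a key $\kappa_0$, a set $Z\subseteq\mathbb F$ with $|Z|\ge(1-3\eta W)q$, and vectors $f^\tau\in\mathbb F^d$ for $\tau\in\mathbb F$, with the following properties.*

*(1) If $A$ satisfies $\mathrm{Open}^*(\kappa_0,\tau,i,v)$, then $v=f^\tau_i$.*

*(2) If $z\in Z$ and $A$ satisfies $\mathrm{Eval}(\kappa_0,\tau,z,\sigma)$, then $\sigma=f^\tau(z)$.*

*(3) If $A$ satisfies $\mathrm{Table}(\kappa_0,\tau)$, then $f^\tau$ is $\frac12$-heavy.*

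*Proof.* Before scaling, $A\cap U^*$ has weight at most $3W$. Since $3\eta W<1$, some key $\kappa_0$ is binding for it. Let $f^\tau_i$ be the unique $v$ for which $A$ satisfies $\mathrm{Open}^*(\kappa_0,\tau,i,v)$, or 0 if there is none. This gives (1).

Let $Z$ be the set of $z$ for which some key is binding for $A\cap U^z$. If $z\notin Z$, then $A\cap U^z$ has weight at least $1/\eta$ before scaling. These unscaled weights sum to at most $3qW$, so $|\mathbb F\setminus Z|\le3\eta Wq$.

To prove (2), consider the conjunct of Eval for a key $\kappa'$ that is binding for $A\cap U^z$. It supplies one tag $\tau'$, and a pair $(u_i,v_i)$ for every $i$. By (1), $v_i=f^\tau_i$. For $i<d$, coordinate $i$ is opened under $(\kappa',\tau')$ both to $u_i+v_iz^{i-1}$ and to $u_{i+1}$. These values are therefore equal. Since $u_1=0$, we obtain $\sigma=\sum_i v_iz^{i-1}=f^\tau(z)$.

Finally, (3) follows from (2), because $|Z|\ge q/2$. □

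**Lemma 5.** *The set $U^+$ carries a scheme of length $d$ with key set $\mathbb F$ and error $\eta^+=6\eta+36\sqrt{d/q}$. The complexity grows by a factor $q^{O(1)}$.*

*Proof.* Use the encodings $C^+(y)$, and let the tag of $y$ under the key $z$ be $y(z)$. Define
$$\mathrm{Open}^+(z,\sigma,i,v)=\bigwedge_\kappa\bigvee_\tau\Big[\mathrm{Open}^*(\kappa,\tau,i,v)\wedge\mathrm{Eval}(\kappa,\tau,z,\sigma)\wedge\mathrm{Table}(\kappa,\tau)\Big].$$
The set $C^+(y)$ satisfies $\mathrm{Open}^+(z,y(z),i,y_i)$. The new formulas add a constant number of levels above the old ones, each with fan-in at most $q^2$. Also $|U^+|=q^2+(q+1)|U|$, and the common denominator grows by a factor of at most $3q$. This bounds the complexity.

Let $A$ have weight $W$. We may assume $\eta^+W<1$, since otherwise there is nothing to prove. Then Lemma 4 applies, and $W<\sqrt{q/d}/36$. In particular, $36Wd\le q$.

The set $A$ has at most $3Wq$ table entries. By Lemma 1, at most $12W$ vectors are $\frac12$-heavy. The fraction of $z$ at which two of these vectors agree is at most
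$$72W^2d/q\le2W\sqrt{d/q}.$$

Let $z\in Z$ be a value at which no two of them agree, and suppose that $A$ satisfies $\mathrm{Open}^+(z,\sigma,i,v)$. Apply Lemma 4 to the conjunct for $\kappa_0$. We obtain a $\frac12$-heavy vector $f$ with $f(z)=\sigma$ and $f_i=v$. Since $\sigma$ determines $f$, the key $z$ is binding.

The fraction of keys that are not binding is thus at most $3\eta W+2W\sqrt{d/q}\le\eta^+W$. □

From now on, $h$ is a sufficiently large integer, $D=2^{2^h}$, and $q$ is a prime with $D^6\le q\le2D^6$.

**Lemma 6.** *There is a scheme of length $D$ with key set $\mathbb F$, error $1/D$ and complexity $D^{O(h)}$.*

*Proof.* Start from Lemma 2, and perform $h$ rounds, each applying Lemma 3 and then Lemma 5. After $i$ rounds the length is $d_i=2^{2^i}$. The errors satisfy $\eta_0=q^{-1/2}$ and
$$\eta_{i+1}=12d_i\eta_i+36d_i/\sqrt q\ \le\ 48d_i\eta_i .$$
Since $d_0d_1\cdots d_{h-1}<D$ and $48^h\le D$, we get $\eta_h\le D^2/\sqrt q\le1/D$. Each round multiplies the complexity by $q^{O(1)}$. □

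### 3.3 The Adversary

Let $U^+$ be built from the scheme of Lemma 6, as in Section 3.2. For $j\in[D]$ and $b\in\mathbb F$, define the request
$$\varphi_{j,b}=\bigwedge_\kappa\bigvee_\tau\Big[\mathrm{Open}^*(\kappa,\tau,j,b)\wedge\mathrm{Table}(\kappa,\tau)\Big].$$
There are $N=Dq$ requests, each of size $D^{O(h)}$.

The adversary draws $y\in\mathbb F^D$ uniformly at random, and in step $j$ presents $\varphi_{j,y_j}$. The set $C^+(y)$ has weight 1 and satisfies all $D$ of these requests. Put $K=D/20$.

**Lemma 7.** *Let $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_D\subseteq U^+$, where $A_j$ is a function of $y_1,\dots,y_j$. With probability at least $3/4$, either $w(A_D)>K$ or some $A_j$ does not satisfy $\varphi_{j,y_j}$.*

*Proof.* Call step $j$ *lucky* if $w(A_{j-1})\le K$ and some vector $f$ that is $\frac14$-heavy for $A_{j-1}$ has $f_j=y_j$. By Lemma 1 with $\beta=3K$, a set of weight at most $K$ has at most $24K$ vectors that are $\frac14$-heavy. The value $y_j$ is independent of $A_{j-1}$. Hence the probability that some step is lucky is at most $24KD/q\le1/4$.

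Suppose that no step is lucky, that $w(A_D)\le K$, and that every $A_j$ satisfies its request. Since $6K/D\le1$, Lemma 4 applies to $A_j$. It gives a vector $f$ with $f_j=y_j$ that is $\frac12$-heavy for $A_j$. Step $j$ is not lucky, so $f$ is not $\frac14$-heavy for $A_{j-1}$.

Thus $A_j\setminus A_{j-1}$ contains at least $q/4$ table entries, of total weight at least $1/12$. Summing over $j$ gives $w(A_D)\ge D/12>K$, a contradiction. □

## 4. THE DIRECTED MULTICUT PROBLEM

We now represent each request $\varphi_{j,b}$ by a set of source-sink pairs. We write $U$ for $U^+$, and call $r=(j,b)$ the *type* of the request $\varphi_r$.

### 4.1 The Graph

Each $\varphi_r$ is satisfiable, so its constants can be removed by simplification. We then associate with it an acyclic *diagram*. The nodes of the diagram are the leaves of the formula, and some nodes are marked *first* or *last*. The definition is recursive.

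- A single leaf is both first and last.
- The diagram of a conjunction is the disjoint union of the diagrams of its terms.
- For a disjunction, place the diagrams of the terms in a row. Add arcs from all last nodes of each to all first nodes of the next. Keep only the first marks of the leftmost diagram and the last marks of the rightmost.

Write $e(v)\in U$ for the element at leaf $v$. By induction, $A$ satisfies the formula if and only if every path from a first node to a last node contains a node $v$ with $e(v)\in A$. By adding unmarked isolated nodes with arbitrary elements, we may assume that all diagrams have the same number $M=D^{O(h)}$ of nodes.

We cannot simply identify all nodes that carry the same element, since a path could then switch between diagrams. Instead we make many copies of each element, and place the diagrams along lines. Let
$$L=16DM^2,\qquad R=16DN(|U|L+N),\qquad Q=LR^2+1 .$$
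The set of *points* is $X=[L]\times\mathbb Z_Q^2$. For each *slope* $a\in[R]$ and each $(u_1,u_2)\in\mathbb Z_Q^2$ there is a *line*
$$\{(i,\ u_1+ia,\ u_2+ia^2):i\in[L]\},$$
whose points are ordered by $i$. There are $RQ^2$ lines, and the lines of each slope partition $X$.

Each line $\ell$ receives a uniformly random type. Each point $p\in\ell$ then receives a uniformly random node $v_\ell(p)$ of the diagram of that type. All these choices are independent.

For every $p\in X$ and $e\in U$, the graph has an edge $g(p,e)$ of cost $w(e)/|X|$. We call these edges *gates*. Distinct gates have disjoint endpoints. For $p\in\ell$, write $g_\ell(p)=g(p,e(v_\ell(p)))$.

Each line $\ell$ has its own source $s_\ell$ and sink $t_\ell$. It also has the following edges of infinite cost, which we call its *links*:

- from $s_\ell$ to the tail of $g_\ell(p)$, whenever $v_\ell(p)$ is first;
- from the head of $g_\ell(p)$ to $t_\ell$, whenever $v_\ell(p)$ is last;
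- from the head of $g_\ell(p)$ to the tail of $g_\ell(p')$, whenever $p'$ is any later point of $\ell$ and $(v_\ell(p),v_\ell(p'))$ is an arc of the diagram.

Every link between gates increases the first coordinate, so the graph is acyclic. The *pairs of type $r$* are the pairs $(s_\ell,t_\ell)$ for which $\ell$ has type $r$.

**Lemma 8.** *If $A$ satisfies $\varphi_r$, then the gates $\{g(p,e):p\in X,\ e\in A\}$ separate all pairs of type $r$. Their total cost is $w(A)$.*

*Proof.* Let $\ell$ have type $r$ and slope $a$, and consider a path from $s_\ell$ to $t_\ell$. Its first and last gates lie at points of $\ell$.

Suppose that the $k$th link between gates on this path belongs to a line of slope $a_k$, and increases the first coordinate by $\Delta_k\ge1$. Let $\Delta=\sum_k\Delta_k<L$. Then
$$\sum_k\Delta_ka_k\equiv\Delta a,\qquad\sum_k\Delta_ka_k^2\equiv\Delta a^2\pmod Q .$$
All four quantities lie in $[0,Q)$, so both congruences are equalities. It follows that $\sum_k\Delta_k(a_k-a)^2=0$, and hence $a_k=a$ for all $k$.

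Only one line of slope $a$ passes through any point, so all links of the path belong to $\ell$. The nodes $v_\ell(p)$ along the path therefore form a path from a first node to a last node of the diagram. One of these nodes has its element in $A$, and the corresponding gate is deleted. □

For a set $H$ of gates and a point $p$, let $A_p(H)=\{e:g(p,e)\in H\}$. This set grows with $H$. The average of $w(A_p(H))$ over all points equals the cost of $H$.

**Lemma 9.** *The random choices can be fixed so that the following holds for every set $H$ of gates and every type $r$. If $H$ separates all pairs of type $r$, then $A_p(H)$ satisfies $\varphi_r$ for all but at most a $\frac1{4D}$ fraction of the points $p$.*

*Proof.* Fix $H$ and $r$ before making the random choices. Call $p$ *bad* if $A_p(H)$ does not satisfy $\varphi_r$, and suppose that more than a $\frac1{4D}$ fraction of the points are bad. All points lie on equally many lines. Hence at least a $\frac1{8D}$ fraction of the lines contain at least $L/(8D)=2M^2$ bad points each.

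Let $\ell$ be such a line, and condition on its type being $r$. Expose the nodes $v_\ell(p)$ in the order of the points. Call an exposed point $p$ *reached* if some path from $s_\ell$ ends with the gate $g_\ell(p)$ and uses only links of $\ell$ and gates outside $H$. Let $T$ be the set of nodes $v_\ell(p)$ over all reached points. If $T$ ever contains a last node, then $H$ does not separate $s_\ell$ from $t_\ell$.

Suppose that $T$ contains no last node and that the next point $p$ is bad. Then the diagram has a path from a first node to a last node whose elements all lie outside $A_p(H)$. Let $v$ be the earliest node on this path that is not in $T$. Either $v$ is first or its predecessor is in $T$. So if $v_\ell(p)=v$, then $p$ is reached and $T$ grows. This happens with probability $1/M$.

Since $|T|\le M$, the expected number of bad points exposed while $T$ has no last node is at most $M^2$. If $T$ never acquires a last node, this number is at least $2M^2$. By Markov's inequality, $T$ acquires a last node with probability at least $1/2$.

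Thus, with probability at least $1/(2N)$, the line $\ell$ has type $r$ and its own links connect its pair while avoiding $H$. These events are independent for different lines. The probability that $H$ separates all pairs of type $r$ is therefore at most
$$\exp\Big(-\frac{RQ^2}{16DN}\Big)=\exp\big(-(|U|L+N)Q^2\big).$$
There are $N\cdot2^{|U|LQ^2}$ choices of $(H,r)$, and the union bound over them is less than 1. □

### 4.2 The Lower Bound

**Theorem 10.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. There is a directed acyclic graph with at most $n$ vertices and unit edge costs on which every randomized algorithm for online multicut has competitive ratio at least $n^{c/\log\log n}$ against an oblivious adversary.*

*Proof.* We first consider the weighted graph fixed by Lemma 9. Draw $y\in\mathbb F^D$ uniformly, and in step $j$ present all pairs of type $(j,y_j)$. By Lemma 8 applied to $C^+(y)$, the optimum is at most 1.

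Let $H_j$ be the set of gates that a $\rho$-competitive algorithm has deleted by the end of step $j$. Choose a point $p$ uniformly and independently, and let $A_j=A_p(H_j)$. Let $\mathcal E$ be the event that $w(A_D)\le K$ and every $A_j$ satisfies $\varphi_{j,y_j}$.

By Lemma 9, the probability that some $A_j$ fails its request is at most $D\cdot\frac1{4D}=\frac14$. The expectation of $w(A_D)$ is at most $\rho$. Hence
$$\Pr[\mathcal E]\ge3/4-\rho/K .$$
On the other hand, once $p$ and the coins of the algorithm are fixed, the sets $A_j$ meet the hypothesis of Lemma 7. So $\Pr[\mathcal E]\le1/4$. We conclude that $\rho\ge K/2=D/40$.

We now pass to unit costs. Multiply the gate costs by their common denominator, which is $D^{O(h)}$, and let $S$ be their new total. Give every link cost $S$. Replace each edge of cost $k$ by $k$ internally disjoint paths of two unit-cost edges. A set of gates can still be cut at its own cost.

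Conversely, for a set $F$ of deleted unit edges, let $H(F)$ be the set of gates all of whose paths meet $F$. If all paths of some link meet $F$, let $H(F)$ instead be the set of all gates. Then $H(F)$ grows with $F$, costs at most $|F|$, and separates every pair that $F$ separates. So the bound $D/40$ holds in the unit-cost graph as well.

This graph has at most $D^{Ch}$ vertices, for an absolute constant $C\ge1$. Given $n$, take the largest $h$ with $D^{Ch}\le n$. Increasing $h$ by one squares $D$, so $n<D^{2C(h+1)}$. Also $h\le\log_2\log_2n$. Therefore $D/40\ge n^{c/\log\log n}$ for a suitable $c>0$. □

## 5. THE MULTICAST PROBLEM

A deterministic algorithm cannot hide which trees it has opened. We want to follow each of its choices by a set of clients that is expensive in exactly the opened trees. With $d$ trees there are $2^d$ cases, and we must handle them all with far fewer than $2^d$ clients.

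### 5.1 Retrieval Schemes

An *equality retrieval scheme* for $d$ bits consists of finite sets $\Omega$ and $\Sigma$, and an answer map $a_x:\Omega\to\Sigma$ for each $x\in\{0,1\}^d$. For each $i\in[d]$ it has a permutation $\pi_i$ of $\Omega$ and two functions $\alpha_i,\beta_i$ on $\Omega\times\Sigma$. For all $x$, $i$ and $z\in\Omega$, we require
$$\alpha_i(z,a_x(z))=\beta_i(z,a_x(\pi_i(z)))\iff x_i=0 .$$
The *length* of the scheme is $\mu=\log_2(2|\Omega||\Sigma|)$.

Such a scheme is a two-server private information retrieval protocol. A user who wants $x_i$ sends a uniform $z$ to one server and $\pi_i(z)$ to the other.

We use the following theorem of Grolmusz [2000].

**Theorem 11.** *There is a constant $c_0>0$ such that, for all sufficiently large $r$, there are at least $\exp(c_0\log^2r/\log\log r)$ subsets of $[r]$ with the following property. The size of each set is divisible by 6, and the size of the intersection of any two distinct sets is not.*

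The next lemma is a form of the result of [Dvir and Gopi 2016]; compare [Liu et al. 2017]. We include its short proof.

**Lemma 12.** *Any $d$ subsets of $[r]$ as in Theorem 11 yield an equality retrieval scheme for $d$ bits of length $O(r^2)$.*

*Proof.* Let $u_1,\dots,u_d$ be the characteristic vectors of the sets. Let $\Omega=\mathbb F_2^r$ and $\pi_i(z)=z+u_i$. An answer consists of a scalar and an $r\times r$ matrix over $\mathbb F_3$:
$$a_x(z)=\sum_{j=1}^d x_j(-1)^{\langle u_j,z\rangle}\,\big(1,\ u_ju_j^{T}\big).$$
For an answer $(b,B)$, let $G_i(b,B)=b-u_i^TBu_i$. Then, in $\mathbb F_3$,
$$G_i(a_x(z))+G_i(a_x(z+u_i))=\sum_jx_j(-1)^{\langle u_j,z\rangle}\big(1+(-1)^{\langle u_i,u_j\rangle}\big)\big(1-\langle u_i,u_j\rangle^2\big).$$
The $j$th term vanishes unless $\langle u_i,u_j\rangle$ is divisible by both 2 and 3, that is, unless $j=i$. The sum is therefore $\pm2x_i$. Take $\alpha_i(z,\sigma)=G_i(\sigma)$ and $\beta_i(z,\sigma)=-G_i(\sigma)$. □

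### 5.2 The Lower Bound

**Lemma 13.** *An equality retrieval scheme of length $\mu$ for $d\ge2$ bits yields a multicast instance of size $2^{O(\mu\log d)}$, with $d$ trees of depth two, on which every deterministic algorithm has competitive ratio at least $d/2$.*

*Proof.* Let $Y=\{0,1\}\times\Omega\times\Sigma$. For $x\in\{0,1\}^d$, let
$$Y_x=\{(\epsilon,z,a_x(z)):\epsilon\in\{0,1\},\ z\in\Omega\}.$$
For each $i$, define a map $\lambda_i$ on $Y$ by
$$\lambda_i(0,z,\sigma)=(z,\alpha_i(z,\sigma)),\qquad\lambda_i(1,\pi_i(z),\sigma)=(z,\beta_i(z,\sigma)).$$
For each $z$, exactly two members of $Y_x$ have an image with first coordinate $z$. Their images coincide if and only if $x_i=0$. Hence $\lambda_i$ is two-to-one on $Y_x$ if $x_i=0$, and one-to-one on $Y_x$ if $x_i=1$.

Let $k=\lceil2\log_2d\rceil$ and $B=|\Omega|^k$. The set of clients is $Y^k$. Tree $i$ has a single *root edge* of cost $dB$. Below it there is one leaf edge of cost 1 for each member of $\lambda_i(Y)^k$. Client $(c_1,\dots,c_k)$ is associated with the leaf $(\lambda_i(c_1),\dots,\lambda_i(c_k))$. The instance has the stated size.

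The set $Y_x^k$ has $2^kB\ge d^2B$ clients. If $x_i=0$, they occupy exactly $B$ leaves of tree $i$. If $x_i=1$, no two of them share a leaf of tree $i$.

The adversary repeats the following phase.

```
(1) Let I be the set of trees whose root edge the algorithm owns.
    If I contains all d trees, stop.
(2) Let x be the characteristic vector of I. Request every client
    of (Y_x)^k that has not been requested before.
(3) If the algorithm bought no new root edge in this phase, stop.
```

If the adversary stops in step (1), the algorithm has paid $d^2B$ for root edges. If it stops in step (3), all clients of $Y_x^k$ are served in trees with $x_i=1$. Each leaf of these trees serves at most one of them, so the algorithm has again paid at least $d^2B$.

The set $I$ grows from each phase to the next, so step (2) is performed at most $d$ times. Let $i$ be a tree outside $I$ at the start of the last execution of step (2). Then $x_i=0$ in every execution. Hence tree $i$ serves all requests at cost at most $dB+d\cdot B=2dB$. The ratio is at least $d/2$. □

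**Theorem 14.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. There is a multicast instance of size at most $n$, with trees of depth two, on which every deterministic online algorithm has competitive ratio at least $(\log n)^{c\log\log n/\log\log\log n}$. This holds even though the algorithm knows the instance in advance.*

*Proof.* Let $r=\lfloor(\log n)^{1/3}\rfloor$ and $d=\lfloor\exp(c_0\log^2r/\log\log r)\rfloor$. Apply Theorem 11 and Lemmas 12 and 13. Since $\log d=r^{o(1)}$, the instance has size $2^{O(r^2\log d)}\le n$. Its competitive ratio is at least
$$d/2=\exp\big(\Omega((\log\log n)^2/\log\log\log n)\big).\qquad\square$$

In contrast, the randomized algorithm of [Alon et al. 2006] is $O(\log^2n)$-competitive on these instances. Multicast is a special case of the group Steiner problem on trees, so Theorem 14 also applies to that problem when the family of groups is known in advance.

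## 6. CONCLUDING REMARKS

We do not know whether either bound is tight. Theorem 10 stops short of $n^{\Omega(1)}$. The loss comes entirely from the $\log\log D$ rounds in Lemma 6, since the embedding of Section 4 has polynomial overhead. A scheme of length $D$ with error $1/D$ and complexity $D^{O(1)}$ would give a polynomial lower bound.

For multicast, Lemma 13 ties the deterministic competitive ratio to private information retrieval. Equality retrieval schemes of polylogarithmic length would give a lower bound of $\exp((\log n)^{\Omega(1)})$. Length $(\log d)^{O(\log\log d)}$ would give $\exp(\exp(\Omega(\sqrt{\log\log n})))$. A recent preprint [arXiv:2612.15483] announces a two-server protocol with the latter communication. We have not checked that it has the equality form, and we do not use it. In the other direction, a deterministic $\exp(o(\sqrt{\log n}))$-competitive multicast algorithm would rule out equality retrieval schemes of length $O(\log d)$.
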